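# Two-variable logic with global and local Presburger quantification is undecidable with one irrational local coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedikt, Lu, Perry and Tan proved that finite satisfiability is decidable for $\mathsf{GandLP}^2$, the guarded two-variable logic with linear inequalities on neighbor counts and, separately, on global counts. Their coefficients are integers. We show that for every irrational $\alpha>0$, a single local test "at least $\alpha$ times as many red as blue out-neighbors" makes the logic undecidable. More generally, a local quantifier given by a real half-space is either already definable in $\mathsf{GandLP}^2$ or destroys decidability. The reduction also shows that one cannot decide whether a sentence is satisfiable for some rational value of one coefficient. It applies as well to non-mixing graph neural networks with one irrational weight and a non-strict acceptance threshold.

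We complement this with positive results for real algebraic coefficients. Satisfiability is decidable if global inequalities have no constant terms, if parallel edges and loops are allowed, or if only outgoing edges are counted. The first two cases rest on a decision procedure for sums of integer points of irrational polyhedra, which need not form semilinear sets.

## 1 Introduction

Adding linear arithmetic on unrestricted counts to two-variable logic makes finite satisfiability undecidable. If only neighbors of the current node are counted, one obtains the guarded logic $\mathsf{GP}^2$, which is decidable [3] and in fact $\mathsf{EXP}$-complete [6]. Benedikt, Lu, Perry and Tan [5] recently went further. Their logic $\mathsf{GandLP}^2$ has inequalities on local counts and inequalities on global counts, and it is decidable because no inequality contains both kinds. They deduce decidability for graph neural networks (GNNs) that keep local aggregation and global readout in separate layers, whereas mixing the two is undecidable [4].

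All these decidability results assume rational coefficients. This looks like a convention for writing down the input. GNNs are usually defined with real weights [2], and linear arithmetic tolerates irrational coefficients quite well. Integer programming with real algebraic coefficients is decidable [12]. So is the full first-order theory of integer linear inequalities over $\mathbb Q(\sqrt2)$ [10]. For other algebraic numbers, the undecidability results of [11] need quantifier alternation.

Our main result is that the theorem of [5] depends on rationality. *Every* positive irrational number, used once in a local inequality, makes $\mathsf{GandLP}^2$ undecidable. Apart from one universal quantifier, the only global constraint we need says that a certain color occurs at most once. It follows that no local linear threshold quantifier can be added to $\mathsf{GandLP}^2$ without losing decidability, unless the logic already defines it.

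The reduction does not depend on the irrational number, so it has consequences for rational coefficients too. Each instance of a sentence with one rational parameter is decidable by [5], but the existence of a satisfiable instance is not. We also obtain undecidability for three-layer non-mixing GNNs with one irrational weight.

We then show that the failure is caused by the particular combination of features in [5]. With real algebraic coefficients, $\mathsf{GP}^2$ is still decidable, even when extended by global inequalities without constant terms. The whole logic is decidable over multigraphs, and its outgoing-only variant is decidable over graphs. The known proofs for $\mathsf{GP}^2$ use semilinearity of the set of admissible neighborhoods, which fails here. We replace it by a geometric argument, which extends the decidability of linear arithmetic with stars [16] to real algebraic coefficients.

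## 2 Two-variable Presburger logic with real coefficients, GNNs, and our main results

**Definition 1 (Structures, counting terms).** Vocabularies consist of unary predicates, called *colors*, and binary predicates. As in [5], a *structure* is finite, nonempty and free of self-loops. A *local term* has the form $\#_y[\epsilon(x,y)\wedge\varphi(x,y)]$, where $\epsilon$ is an atom $R(x,y)$ or $R(y,x)$. It counts the nodes $y$ that satisfy the bracketed formula for a given $x$. A *global term* $\#[\varphi]$ counts the nodes that satisfy a formula $\varphi(x)$. The roles of $x$ and $y$ may be exchanged.

**Definition 2 ($\mathsf{GandLP}^2(K)$ and its fragments).** Let $K$ be a subfield of $\mathbb R$. Formulas of $\mathsf{GandLP}^2(K)$ are built from relational atoms by Boolean connectives and inequalities
$$\lambda_1T_1+\dots+\lambda_kT_k\ \ge\ \delta\qquad(\lambda_i,\delta\in K).$$
Here the terms $T_i$ are either all global, or all local with the same free variable. Other comparisons and the usual unary and guarded quantifiers are abbreviations. In particular, $\forall x\,\varphi$ stands for $-\#[\neg\varphi]\ge0$.

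A sentence is *homogeneous* if $\delta=0$ in all its global inequalities. It belongs to $\mathsf{GP}^2(K)$ if all its global inequalities have the form $\forall x\,\varphi$. It is *outgoing-only* if all its local terms have the form $\#_y[R(x,y)\wedge\varphi(y)]$.

We write $\mathsf{GandLP}^2$ for $\mathsf{GandLP}^2(\mathbb Q)$. The main theorem of [5] is that its satisfiability problem is decidable.

**One irrational coefficient.** A *parametric sentence* $\Phi(\alpha)$ has integer coefficients, except for a single occurrence of $-\alpha$ in a local inequality. By a *root* of a polynomial we always mean a root in the natural numbers.

**Theorem 3 (Undecidability).** *From an integer polynomial $f$ one can compute a parametric sentence*
$$\Phi_f(\alpha)\ =\ (\#[O]\le1)\ \wedge\ \forall x\,\psi(x)$$
*with one binary predicate, where $\psi$ is a Boolean combination of colors and unnested local inequalities, such that:*

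1. *If $f$ has no root, then $\Phi_f(\alpha)$ is unsatisfiable for every real $\alpha>0$.*
2. *If $f$ has a root, then there is an $N$ such that $\Phi_f(\alpha)$ is satisfiable for every real $\alpha>0$ that is not a rational with denominator at most $N$. The model can be taken to be an undirected graph.*

*Hence for every fixed irrational $\alpha>0$, satisfiability of such sentences is undecidable.*

**Corollary 4 (One parameter).**

1. *Fix $I\subseteq(0,1]$. The problem whether a parametric sentence is satisfiable for some $\alpha\in I$ is decidable if and only if $I$ is a finite set of rationals.*
2. *There is a parametric sentence $\Phi$ for which $\sup\{\alpha\in\mathbb Q_{>0}:\Phi(\alpha)\text{ is satisfiable}\}$ is an uncomputable real.*

For $H\subseteq\mathbb N^k$, let $\mathsf{GandLP}^2+H$ be the extension of $\mathsf{GandLP}^2$ by formulas $H(T_1,\dots,T_k)$, where the $T_i$ are local terms with the same free variable.

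**Theorem 5 (Maximality).** *Let $H=\{n\in\mathbb N^k:\lambda\cdot n\ge\delta\}$ with $\lambda\in\mathbb R^k$ and $\delta\in\mathbb R$. If $H$ is semilinear, then $\mathsf{GandLP}^2+H$ translates effectively into $\mathsf{GandLP}^2$. Otherwise its satisfiability problem is undecidable.*

Theorem 3 uses both outcomes of the irrational test. For a suitable $\alpha$, a single lower bound on local density is enough.

**Theorem 6 (Local density).** *It is undecidable whether a sentence of $\mathsf{GandLP}^2$, with a distinguished binary predicate $F$ and a color red, has a model in which at least a $1/\sqrt2$ fraction of the $F$-successors of every node are red.*

With any rational number in place of $1/\sqrt2$, this problem is decidable by [5].

**GNN analysis.** We use the GNN model of [5], with real weights. Initially a node's features are the indicators of its colors. A layer maps features $\xi$ to
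$$\xi'(v)=\sigma\Big(\mathbf C\,\xi(v)+\mathbf A_{\rm out}\!\sum_{E(v,u)}\!\xi(u)+\mathbf A_{\rm in}\!\sum_{E(u,v)}\!\xi(u)+\mathbf R\sum_u\xi(u)+\mathbf b\Big),$$
where $\sigma(t)=\min(1,\max(0,t))$ is applied coordinatewise. The GNN is *non-mixing* if every layer has $\mathbf R=0$ or $\mathbf A_{\rm out}=\mathbf A_{\rm in}=0$. It is *satisfiable* if its first output feature is at least $1/2$ at some node of some colored graph.

**Corollary 7 (GNNs).** *For every irrational $\alpha>0$, satisfiability is undecidable for three-layer non-mixing GNNs in which one weight is $\alpha$, all other weights are rational, and global readout occurs only in the last layer.*

**Decidable cases.** For algorithms we need to compute with the coefficients.

**Definition 8 (Effective field).** A countable subfield $K\subseteq\mathbb R$, with its elements coded by natural numbers, is *effective* if its field operations are computable and both its order and linear dependence over $\mathbb Q$ are decidable.

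The real algebraic numbers form an effective field. So does $\mathbb Q(\theta_1,\dots,\theta_n)$ for fixed computable reals $\theta_i$. To see this, fix a transcendence basis and a primitive element, calculate symbolically, and find the sign of a nonzero element by approximation.

**Definition 9 (Multigraph).** A *multigraph* has a finite nonempty set of colored nodes and finitely many directed edges. Loops and parallel edges are allowed. Each edge is labelled by a nonempty set $\eta$ of atoms $R(x,y)$, $R(y,x)$.

An edge from $u$ to $v$ has two *ends*. One is at $u$, points to $v$ and carries $\eta$. The other is at $v$, points to $u$ and carries $\eta$ with the variables exchanged. A local term at $u$ counts the ends at $u$ that satisfy its formula. Binary atoms are read from the end, formulas in $x$ are evaluated at $u$, and formulas in $y$ at the node pointed to. Atoms $R(x,x)$ are false. Global terms count nodes.

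Multigraphs correspond to the phantomless D-structures of [5]. A structure can be viewed as a multigraph with no loops and at most one edge between any two nodes.

**Theorem 10 (Decidability).** *Let $K$ be an effective field. Satisfiability of $\mathsf{GandLP}^2(K)$ is decidable:*

1. *over multigraphs;*
2. *over structures for homogeneous sentences, and in particular for $\mathsf{GP}^2(K)$;*
3. *over structures for outgoing-only sentences, even if inequalities may mix local and global terms.*

So for computable $\alpha$, the undecidability in Theorem 3 needs the constant in $\#[O]\le1$, the counting of incoming edges, and the restriction to simple graphs.

## 3 High-level proof outline

Both halves of the paper pass through systems of numerical constraints.

**Definition 11 (Ratio system).** A *ratio system* is a finite conjunction of constraints on variables ranging over $\mathbb N$. Given $\alpha>0$, the constraints and their meanings are:

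- linear inequalities with integer coefficients;
- *product bounds* $u\le vw$;
- $\mathrm{Low}(m,p,q)$, saying that $(p,q)$ is a sum of $m$ pairs $(p_i,q_i)\in\mathbb N^2$ with $q_i\ge1$ and $p_i<\alpha q_i$;
- $\mathrm{High}(m,p,q)$, saying the same with $p_i\ge\alpha q_i$.

A sentence can express all of these. A product bound reflects the fact that at most $vw$ edges run from $v$ nodes to $w$ nodes. That $\mathsf{GP}^2$ can impose non-semilinear relations on cardinalities was observed in [6]. The constraints Low and High add up degrees over the $m$ nodes of a color class.

Linear inequalities with product bounds are decidable [9]. To encode multiplication we need an inequality in the other direction. The key observation is that one Low and one High constraint together imply $d\ge mn$, and that equality occurs for arbitrarily large $m$ and $n$. A single large exact product then yields all smaller ones.

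Over multigraphs there is no bound on the number of edges between two sets of nodes, and only the sums remain. A *$K$-polyhedron* is a subset of $\mathbb R^d$ defined by finitely many strict or non-strict linear inequalities over $K$.

**Definition 12 (Star, star system).** For $P\subseteq\mathbb R^d$, let $P^*\subseteq\mathbb Z^{1+d}$ be the set of finite, possibly empty, sums of vectors $(1,s)$ with $s\in P\cap\mathbb Z^d$.

A *star system* consists of a $K$-polyhedron $G\subseteq\mathbb R^n$ and finitely many *blocks* $(P_i,F_i)$. Each $P_i\subseteq\mathbb R^{d_i}$ is a $K$-polyhedron, and each $F_i:\mathbb R^n\to\mathbb R^{1+d_i}$ is an affine map with integer coefficients. A *solution* is a point $z\in G\cap\mathbb Z^n$ with $F_i(z)\in P_i^*$ for all $i$.

**Theorem 13 (Star systems).** *Solvability of star systems over an effective field is decidable.*

We do not compute a description of $P_i^*$. We give two ways to replace a system by finitely many simpler ones, and we prove that a system to which neither applies is solvable. This scheme is familiar from reachability for vector addition systems [13], and the branching on hyperplanes follows Lenstra [14].

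## 4 Proof of Theorem 3 and its consequences

### 4.1 Multiplication from an irrational ratio

**Lemma 14 (Farey lemma).** *Let $\alpha>0$, and consider the constraints*
$$\mathrm{Low}(m,p,d),\qquad \mathrm{High}(n,p',d),\qquad p'=p+1.\tag{1}$$

1. *Every solution satisfies $d\ge mn$.*
2. *If $\alpha$ is not a rational with denominator at most $N$, then there is a solution with $d=mn$ and $m,n>N$.*

*Proof.* Let $(p_i,q_i)_{i\le m}$ and $(p'_j,q'_j)_{j\le n}$ be the summands in a solution. Since $p_i/q_i<\alpha\le p'_j/q'_j$, each integer $p'_jq_i-p_iq'_j$ is at least $1$. Summing over all pairs gives
$$mn\ \le\ \sum_{i,j}(p'_jq_i-p_iq'_j)\ =\ p'd-pd\ =\ d.$$

For the second part we find $a,b,a',b'\in\mathbb N$ with
$$a/b<\alpha\le a'/b',\qquad a'b-ab'=1,\qquad b,b'>N.$$
If $\alpha$ is irrational, take two consecutive convergents of its continued fraction with large denominators. If $\alpha=a'/b'$ in lowest terms, then $b'>N$. Choose $b>N$ with $a'b\equiv1\pmod{b'}$ and put $a=(a'b-1)/b'$.

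Now take $m=b'$ copies of $(a,b)$ and $n=b$ copies of $(a',b')$. Their sums are $(ab',bb')$ and $(a'b,bb')$. So (1) holds with $d=bb'=mn$. ∎

The next step cuts a rectangle of known area into four. This device is taken from Cantone [7, Lemma 4], who applies it to a square of fixed size. Lemma 14 lets us apply it with no bound on the size.

**Lemma 15 (From polynomials to ratio systems).** *From an integer polynomial $f$ one can compute a ratio system $\Sigma_f$, containing the variables of $f$, with two properties.*

1. *For every $\alpha>0$, each solution of $\Sigma_f$ restricts to a root of $f$.*
2. *For each root of $f$ there is an $N$ such that the root extends to a solution whenever $\alpha>0$ is not a rational with denominator at most $N$.*

*Proof.* Using fresh variables for intermediate values, rewrite $f=0$ as a system of linear equations and equations $w=uv$ over $\mathbb N$. Add one copy of (1) on fresh variables. Replace each equation $w=uv$ by the following constraints, with fresh $\bar u,\bar v,w_1,w_2,w_3$:
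$$u+\bar u=m,\qquad v+\bar v=n,\qquad w+w_1+w_2+w_3=d,$$
$$w\le uv,\qquad w_1\le u\bar v,\qquad w_2\le\bar uv,\qquad w_3\le\bar u\bar v.$$
The left sides of the four product bounds sum to $d$, and the right sides sum to $mn$. By Lemma 14 we have $d\ge mn$, so all four bounds are equalities. In particular $w=uv$.

Conversely, given a root, let $N$ bound its entries and all intermediate values. Take a solution of (1) with $d=mn$ and $m,n>N$. Put $\bar u=m-u$ and $\bar v=n-v$, and satisfy each product bound with equality. ∎

### 4.2 From ratio systems to sentences

For a color $C$, write
$$\mathrm{out}(C)=\#_y[E(x,y)\wedge C(y)],\qquad \mathrm{in}(C)=\#_y[E(y,x)\wedge C(y)].$$
Given a ratio system $\Sigma$, we define a sentence $\Psi_\Sigma$ with integer coefficients. It is the conjunction of $\#[O]\le1$ with the universal closures of the *rules* below. It uses colors $O,A,B$, a color $V_u$ for each variable $u$, and three further colors for each constraint $\gamma$ that is not linear.

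- **(Hub)** We require $\neg O\to\mathrm{in}(O)\ge1$, and $O\to\neg C$ for every other color $C$ of $\Psi_\Sigma$.

Every model thus has exactly one $O$-node, the *hub*, and the hub has an edge to every other node. At the hub, $\mathrm{out}(C)=|C|$ for every color $C\neq O$. We can therefore *impose* a linear condition on these cardinalities by a rule with premise $O$.

- **(Linear constraints)** Impose each linear constraint of $\Sigma$, with $|V_u|$ in place of $u$.
- **(Product bounds)** If $\gamma$ is $u\le vw$, impose $|X_\gamma|=|V_u|$, $|Y_\gamma|=|V_v|$ and $|Z_\gamma|=|V_w|$. Add the rules
$$X_\gamma\to\mathrm{in}(Y_\gamma)\ge1,\qquad Y_\gamma\to\mathrm{out}(X_\gamma)\le\mathrm{out}(Z_\gamma).$$
- **(Sums)** If $\gamma$ is $\mathrm{Low}(m,p,q)$ or $\mathrm{High}(m,p,q)$, impose $|M_\gamma|=|V_m|$, $|A_\gamma|=|V_p|$ and $|B_\gamma|=|V_q|$. Add the rules
$$A_\gamma\to\mathrm{in}(M_\gamma)=1,\qquad B_\gamma\to\mathrm{in}(M_\gamma)=1,\qquad M_\gamma\to\mathrm{out}(B)\ge1,$$
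$$M_\gamma\to\mathrm{out}(A)=\mathrm{out}(A_\gamma),\qquad M_\gamma\to\mathrm{out}(B)=\mathrm{out}(B_\gamma).$$

Call a node of color $M_\gamma$ *low* or *high* according to the kind of $\gamma$. A model of $\Psi_\Sigma$ is *$\alpha$-correct* if $\mathrm{out}(A)<\alpha\cdot\mathrm{out}(B)$ at all low nodes and $\mathrm{out}(A)\ge\alpha\cdot\mathrm{out}(B)$ at all high nodes. These nodes have $\mathrm{out}(B)\ge1$, so equality cannot occur when $\alpha$ is irrational.

**Lemma 16 (Encoding).** *Let $\alpha>0$. If $\Psi_\Sigma$ has an $\alpha$-correct model, then $\Sigma$ is solvable for $\alpha$. If $\Sigma$ is solvable for $\alpha$, then $\Psi_\Sigma$ has arbitrarily large $\alpha$-correct models in which $E$ is symmetric.*

*Proof.* Given an $\alpha$-correct model, assign $|V_u|$ to each variable $u$. The linear constraints hold. For a product bound $\gamma$, let $e(C,C')$ be the number of edges from $C$ to $C'$. Then
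$$|X_\gamma|\ \le\ e(Y_\gamma,X_\gamma)\ \le\ e(Y_\gamma,Z_\gamma)\ \le\ |Y_\gamma|\,|Z_\gamma|.$$
For a sum constraint $\gamma$, the pairs $(\mathrm{out}(A),\mathrm{out}(B))$ at the $M_\gamma$-nodes add up to $(|A_\gamma|,|B_\gamma|)$. By $\alpha$-correctness they witness $\gamma$.

Conversely, given a solution, take a hub and pairwise disjoint sets $V_u,X_\gamma,Y_\gamma,Z_\gamma,M_\gamma,A_\gamma,B_\gamma$ of the required sizes. Add any number of colorless nodes, and put $A=\bigcup A_\gamma$ and $B=\bigcup B_\gamma$. Add undirected edges as follows.

- Join the hub to every other node.
- For a product bound $\gamma$, join all of $Y_\gamma$ to all of $Z_\gamma$. Join each node of $X_\gamma$ to one node of $Y_\gamma$, using no node of $Y_\gamma$ more than $|Z_\gamma|$ times.
- For a sum constraint $\gamma$ with summands $(p_i,q_i)$, join the $i$-th node of $M_\gamma$ to $p_i$ nodes of $A_\gamma$ and $q_i$ nodes of $B_\gamma$. Use each node of $A_\gamma\cup B_\gamma$ once.

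This structure satisfies every rule and is $\alpha$-correct. ∎

### 4.3 Putting it all together

We use the Davis–Putnam–Robinson–Matiyasevich theorem [15]: every recursively enumerable subset of $\mathbb N^k$ is a projection of the set of roots of an integer polynomial. In particular, the existence of a root is undecidable. The proofs below differ mainly in how they enforce $\alpha$-correctness.

*Proof of Theorem 3.* For a ratio system $\Sigma$, obtain $\Phi_\Sigma(\alpha)$ from $\Psi_\Sigma$ by adding a fresh color $U$ and the rule
$$U\ \leftrightarrow\ \big(\mathrm{out}(A)-\alpha\cdot\mathrm{out}(B)\ge0\big).$$
Also add $M_\gamma\to U$ for each High constraint and $M_\gamma\to\neg U$ for each Low constraint. A model of $\Psi_\Sigma$ expands to a model of $\Phi_\Sigma(\alpha)$ exactly when it is $\alpha$-correct. Put $\Phi_f=\Phi_{\Sigma_f}$ and apply Lemmas 15 and 16. ∎

*Proof of Corollary 4.* If $I$ is a finite set of rationals, apply the decision procedure of [5] to each value. Otherwise $I$ contains an irrational number or rationals with unbounded denominators. By Theorem 3, $\Phi_f(\alpha)$ is then satisfiable for some $\alpha\in I$ if and only if $f$ has a root.

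For the second part, take an uncomputable $\Omega\in(0,1)$ such that the rationals below $\Omega$ form a recursively enumerable set. Choose $f(p,q,\bar w)$ whose roots project onto $\{(p,q):q\ge1,\ p/q<\Omega\}$. Let $\Sigma$ be $\Sigma_f$ together with $\mathrm{High}(k,p,q)$ and $k=1$, for a fresh variable $k$.

If $\Sigma$ is solvable for $\alpha$, then $\alpha\le p/q<\Omega$. Conversely, if $0<p/q<\Omega$, then $\Sigma$ is solvable for every rational $\alpha\in(0,p/q]$ with sufficiently large denominator. So the supremum for $\Phi_\Sigma$ is $\Omega$. ∎

*Proof of Theorem 5.* There are three cases.

Suppose no two entries of $\lambda$ have opposite signs. Then $H$ or its complement is upward closed. By Dickson's lemma, $H$ is a Boolean combination of conditions $n_i\ge c$ with $c\in\mathbb N$.

Suppose both signs occur, and all ratios between entries of opposite sign are rational. Then $\lambda=c\mu$ with $c>0$ and $\mu\in\mathbb Z^k$, so $H$ is defined by $\mu\cdot n\ge\lceil\delta/c\rceil$. In these two cases $H$ is semilinear and can be replaced by its definition.

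In the remaining case we may assume, after reordering and scaling, that $\lambda_1=1$ and $\lambda_2=-\alpha$ with $\alpha>0$ irrational. Filling the other positions with a term that is always zero, we can express
$$H'(a,b)\iff a-\alpha b\ge\delta.$$
The least $a$ with $H'(a,b)$ is $\alpha b+O(1)$. A Presburger-definable function cannot have an irrational asymptotic slope, so $H$ is not semilinear.

The set $\{a-\alpha b:a,b\in\mathbb N\}$ is dense in $\mathbb R$. Therefore
$$p<\alpha q\iff\exists a,b\in\mathbb N:\ H'(a,b)\wedge\neg H'(a+p,b+q),$$
$$p>\alpha q\iff\exists a,b\in\mathbb N:\ \neg H'(a,b)\wedge H'(a+p,b+q).$$
Take four fresh binary predicates, and let $t_1,\dots,t_4$ be the local terms for their out-degrees. Extend $\Psi_{\Sigma_f}$ by requiring $t_3=t_1+\mathrm{out}(A)$ and $t_4=t_2+\mathrm{out}(B)$ at low and high nodes. Require also $H'(t_1,t_2)\wedge\neg H'(t_3,t_4)$ at low nodes, and $\neg H'(t_1,t_2)\wedge H'(t_3,t_4)$ at high nodes.

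Every model of this sentence is $\alpha$-correct. Conversely, take the model built in Lemma 16 with enough colorless nodes. The out-degrees of the fresh predicates can then be given the required values. So the sentence is satisfiable exactly when $f$ has a root. ∎

*Proof of Theorem 6.* Let $\alpha=1/\sqrt2$. At a given node, write $p=\mathrm{out}(A)$ and $q=\mathrm{out}(B)$. Let $t$ be the number of its $F$-successors and $r$ the number of red ones. Extend $\Psi_{\Sigma_f}$ by requiring
$$r\le p\ \wedge\ t=q\quad\text{at high nodes},\qquad r\le q\ \wedge\ t=2p\quad\text{at low nodes}.$$
Suppose a model has $r\ge\alpha t$ everywhere. High nodes then have $p\ge\alpha q$, and low nodes have $q\ge2\alpha p=p/\alpha$. As $\alpha$ is irrational, the model is $\alpha$-correct.

Conversely, take the model built in Lemma 16 with many colorless nodes, and make half of these red. Choose $F$ so that $(r,t)=(\min(p,q),q)$ at high nodes, $(r,t)=(\min(q,2p),2p)$ at low nodes, and $t=0$ elsewhere. Then $r\ge\alpha t$ everywhere. Lemmas 15 and 16 complete the reduction. ∎

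*Proof of Corollary 7.* Write $[C]\in\{0,1\}$ for the truth value of a color or negated color $C$ at the current node. After splitting equations, every rule $\rho$ of $\Psi_{\Sigma_f}$ has the form $C_\rho\to\ell_\rho\ge0$. Here $\ell_\rho$ is an integer affine combination of the node's color indicators and of terms $\mathrm{in}(C)$ and $\mathrm{out}(C)$.

The first layer copies the colors and computes
$$v_\rho=\sigma(-\ell_\rho)\in\{0,1\},\qquad s=\sigma\big(\alpha\cdot\mathrm{out}(B)-\mathrm{out}(A)+\tfrac12\big).$$
The second layer does not aggregate. It copies $O$ and computes these *error features*:

- $\sigma(v_\rho+[C_\rho]-1)$ for each rule $\rho$;
- $\sigma(s+[M_\gamma]-\tfrac32)$ for each High constraint $\gamma$;
- $\sigma(-s+[M_\gamma]-\tfrac12)$ for each Low constraint $\gamma$.

Since $\alpha$ is irrational, these vanish at all nodes exactly when all rules hold and the inequalities defining $\alpha$-correctness hold. Let $e$ be the sum of all error features over all nodes. The third layer outputs $\sigma(\tfrac32-|O|-2e)$.

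If $O$ is empty, every node violates the first hub rule, so $e\ge1$ and the output is $0$. Otherwise the output is at least $1/2$ exactly when $|O|=1$ and $e=0$. So the GNN accepts precisely on the $\alpha$-correct models of $\Psi_{\Sigma_f}$. Apply Lemmas 15 and 16. ∎

## 5 Proof of Theorems 10 and 13

Fix an effective field $K$. Linear programming over $K$, with strict inequalities allowed, is decidable by Fourier–Motzkin elimination.

### 5.1 Wide sets, cuts, and deep points

**Definition 17 (Thin, wide, box, cut).** A *lattice hyperplane* in $\mathbb R^d$ is a set $\{s:w\cdot s=k\}$, where $k\in\mathbb Z$ and $w\in\mathbb Z^d$ is nonzero with coprime entries. A set $X\subseteq\mathbb R^d$ is *thin* if finitely many lattice hyperplanes cover $X\cap\mathbb Z^d$. Otherwise it is *wide*. For $d=0$, thin means empty.

An *$R$-box with center $g\in\mathbb Z^d$* is a set $g+\sum_j[-R,R]\,b_j$, where $b_1,\dots,b_d$ is a basis of $\mathbb Z^d$.

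A *cut* of $P\subseteq\mathbb R^d$ is a vector $y\in\mathbb R^{1+d}$ with $y\cdot(1,s)\ge0$ for all $s\in P\cap\mathbb Z^d$. It is a *$K$-cut* if its entries lie in $K$.

The integer points of a lattice hyperplane are the image of $\mathbb Z^{d-1}$ under a computable injective integer affine map, which we call its *parametrization*.

The next three lemmas are proved in Appendix A. The first is a qualitative form of the flatness theorem; see [1] for quantitative versions. For algebraic coefficients the second is a special case of [12].

**Lemma 18 (Wide convex sets).** *For a convex set $X\subseteq\mathbb R^d$, the following are equivalent.*

1. *$X$ is wide.*
2. *$X$ has nonempty interior, and no nonzero integer linear form is bounded on $X$.*
3. *$X$ contains an $R$-box for every $R$.*

*In particular, translates and positive multiples of wide convex sets are wide.*

**Lemma 19 (Integer programming).** *It is decidable whether a $K$-polyhedron contains an integer point.*

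**Lemma 20 ($K$-cuts suffice).** *Every cut of a $K$-polyhedron is a nonnegative real combination of finitely many of its $K$-cuts.*

Let $\mathrm{Cone}(P)$ be the set of finite nonnegative real combinations of the vectors $(1,s)$ with $s\in P\cap\mathbb Z^d$. An integer vector in this cone need not belong to $P^*$. Adding one suitable summand repairs this. Call $g$ *deep in $P$* if $P$ contains a $(d+1)$-box with center $g$.

**Lemma 21 (Deep points).** *If $P\subseteq\mathbb R^d$ is convex and $g$ is deep in $P$, then $(1,g)+x\in P^*$ for every integer vector $x\in\mathrm{Cone}(P)$.*

*Proof.* By Carathéodory's theorem, $x=\sum_{j=0}^d t_j(1,s_j)$ with $t_j\ge0$ and $s_j\in P\cap\mathbb Z^d$. The integer parts of the $t_j$ contribute an element of $P^*$, so we may assume that all $t_j<1$. Then $x=(h,v)$ with $0\le h\le d$.

The point $\bar g=(g+v)/(h+1)$ is a convex combination of points of $P$ in which $g$ has weight at least $1/(d+1)$. Hence $\bar g+\sum_j[-1,1]\,b_j\subseteq P$, where $(b_j)$ is the basis of the box. In this basis, split each coordinate of $g+v$ into $h+1$ integers that differ by at most one. This writes $g+v$ as a sum of $h+1$ integer points of $P$. ∎

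### 5.2 Reducing a star system

A *tightening* of a star system is a polyhedron obtained from $G$ by adding finitely many inequalities $y\cdot F_i(z)\ge0$, each with $y$ a $K$-cut of $P_i$. Every solution lies in every tightening.

The *rank* of a system is the pair consisting of the multiset of dimensions $d_i$ and the number $n$. We compare ranks lexicographically, using the multiset order in the first component. This order is well-founded.

**Definition 22 (Reductions).** A *reduction* consists of data of one of two kinds.

- **(Slice)** A tightening $G'$, with finitely many lattice hyperplanes covering $G'\cap\mathbb Z^n$.
- **(Split)** A tightening $G'$, an index $i$, a $K$-cut $y$ of $P_i$, a rational $\varepsilon\ge0$ and a number $N\in\mathbb N$ such that $y\cdot F_i(z)\le N\varepsilon$ on $G'$. In addition, finitely many lattice hyperplanes covering the integer points of $\{s\in P_i:y\cdot(1,s)\le\varepsilon\}$.

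**Lemma 23 (Applying a reduction).** *It is decidable whether given data form a reduction. From a reduction one can compute finitely many star systems of smaller rank, one of which is solvable if and only if the original system is.*

*Proof.* Being a $K$-cut, and being covered by given hyperplanes, both say that certain $K$-polyhedra have no integer point. So Lemma 19 decides them. The bound in Split is checked by linear programming.

For Slice, substitute the parametrization of each hyperplane for $z$. This preserves the $d_i$ and lowers $n$.

For Split, let $\phi_1,\dots,\phi_t$ parametrize the hyperplanes. Let $\hat\phi_j$ be the integer linear map with $\hat\phi_j(1,u)=(1,\phi_j(u))$. In a solution, $F_i(z)$ is a sum of vectors $(1,s)$ with $y\cdot(1,s)\ge0$, and these values total at most $N\varepsilon$. So at most $N$ summands have $y\cdot(1,s)>\varepsilon$. The other summands lie on the hyperplanes.

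For each $k\in\{0,\dots,N\}$, form a new system as follows. Remove block $i$. Add unknowns $s_1,\dots,s_k\in\mathbb Z^{d_i}$ and $x_1,\dots,x_t\in\mathbb Z^{1+(d_i-1)}$. Add blocks requiring $x_j\in(\phi_j^{-1}(P_i))^*$. Finally, add to $G$ the conditions $s_l\in P_i$ and
$$F_i(z)=\sum_{l\le k}(1,s_l)+\sum_{j\le t}\hat\phi_j(x_j).$$
The original system is solvable exactly when one of these is. The dimension $d_i$ has been replaced by $t$ copies of $d_i-1$, with $t=0$ if $d_i=0$, so the rank decreases. ∎

The boundedly many summands $s_l$ play a role like that of the kings in [5].

### 5.3 From an irreducible system to a solution

**Proposition 24.** *A star system that admits no reduction has a solution.*

*Proof.* The polyhedron $G$ is wide, since otherwise Slice applies. This settles the case without blocks. Each $P_i$ is wide, since otherwise Split applies with $y=0$ and $\varepsilon=0$.

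Put $F=(F_i)_i$ and $C=\prod_i\mathrm{Cone}(P_i)$. As the $P_i$ are wide, the convex cone $C$ has nonempty interior. Its dual cone $Y$ consists of the tuples $y=(y_i)_i$ in which $y_i$ is a cut of $P_i$. The separation theorem gives:

> $(*)$ If a nonempty convex set is disjoint from $\operatorname{int}C$, then some unit vector $y\in Y$ satisfies $y\cdot a\le0$ for all $a$ in that set.

For each $y\in Y$, use Lemma 20 to fix decompositions $y_i=\sum_jt_{ij}y_{ij}$, with $t_{ij}>0$ and nonzero $K$-cuts $y_{ij}$. Let $G_y$ be the tightening by all the $y_{ij}$. On $G_y$, every term of the sum
$$y\cdot F(z)=\sum_{i,j}t_{ij}\;y_{ij}\cdot F_i(z)\tag{2}$$
is nonnegative.

**Step 1: some $z_0\in G$ has $F(z_0)\in\operatorname{int}C$.** Otherwise $(*)$ gives a nonzero $y\in Y$ with $y\cdot F\le0$ on $G$. Pick one of the $y_{ij}$. By (2), $y_{ij}\cdot F_i=0$ on $G_y$. Integer points of $P_i$ with $y_{ij}\cdot(1,s)\le0$ satisfy $y_{ij}\cdot(1,s)=0$. They therefore lie in a proper affine subspace, which is thin. So Split applies with $\varepsilon=0$, a contradiction.

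Fix such a $z_0$. There is a $\rho>0$ with
$$y\cdot F(z_0)\ge\rho\quad\text{for all unit vectors }y\in Y.\tag{3}$$

**Step 2: the convex set $X=G\cap F^{-1}(C)$ is wide.** It contains all points of $G$ near $z_0$, so it has nonempty interior. Suppose that a nonzero integer form $w$ satisfies $|w\cdot z|\le c$ on $X$. We claim that $w\cdot z\le c$ holds on some tightening.

If it holds on $G$, we are done. Otherwise $F$ maps the nonempty convex set $G^+=\{z\in G:w\cdot z>c\}$ outside $C$. By $(*)$, some unit vector $y\in Y$ has $y\cdot F\le0$ on $G^+$. Suppose that $z\in G_y\cap G^+$. Then $y\cdot F(z)\ge0$ by (2). For small $\theta>0$, the point $(1-\theta)z+\theta z_0$ lies in $G^+$, and $y\cdot F$ is positive there by (3). This is impossible, so $w\cdot z\le c$ on $G_y$.

The same argument applies to $-w$. The intersection of the two tightenings is a tightening on which $w$ is bounded, so Slice applies. This contradiction shows that $X$ is wide, by Lemma 18.

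**Step 3: making room for deep points.** We find points $g_i$ deep in $P_i$ and a point $z_1\in G$ such that
$$F(z_1)\in2g+C,\qquad\text{where }g=((1,g_i))_i.$$

Let $Y_b$ be the convex cone of all $y\in Y$ for which $y\cdot F$ is bounded above on $G$. Choose $y^1,\dots,y^k\in Y_b$ forming a basis of its linear span, and put $y^*=y^1+\dots+y^k\in Y_b$. Let $\bar y_i=\sum_jy^*_{ij}$. This is a $K$-cut of $P_i$, and by (2) the function $\bar y_i\cdot F_i$ is bounded above on $G_{y^*}$.

Let $\varepsilon>0$ be rational. Since Split does not apply, the set $\{s\in P_i:\bar y_i\cdot(1,s)\le\varepsilon\}$ is wide. By Lemma 18 it contains a point $g_i^\varepsilon$ that is deep in $P_i$. Put $g^\varepsilon=((1,g_i^\varepsilon))_i$, which lies in $C$.

Each number $y^*_{ij}\cdot(1,g_i^\varepsilon)$ lies in $[0,\varepsilon]$, so $y^*\cdot g^\varepsilon\to0$ as $\varepsilon\to0$. Also $0\le y^l\cdot g^\varepsilon\le y^*\cdot g^\varepsilon$ for each $l$. Hence $y\cdot g^\varepsilon\to0$ uniformly over the unit vectors $y$ in the span of $Y_b$. Fix $\varepsilon$ so that $g=g^\varepsilon$ satisfies $2\,y\cdot g<\rho$ for all unit vectors $y\in Y_b$.

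Suppose $F(G)-2g$ is disjoint from $C$. By $(*)$, some unit vector $y\in Y$ has $y\cdot F\le2\,y\cdot g$ on $G$. Then $y\in Y_b$, and (3) gives
$$\rho\ \le\ y\cdot F(z_0)\ \le\ 2\,y\cdot g\ <\ \rho.$$
So the required $z_1$ exists.

**Step 4: rounding.** The set $\frac12(z_1+X)$ is wide by Step 2 and Lemma 18, so it contains an integer point $z$. By convexity $z\in G$. Since $F$ is affine, $F(z)\in g+C$. Thus $F_i(z)-(1,g_i)$ is an integer vector in $\mathrm{Cone}(P_i)$ for every $i$. Lemma 21 gives $F_i(z)\in P_i^*$, so $z$ is a solution. ∎

### 5.4 Putting it all together

*Proof of Theorem 13.* Search in parallel for a solution, with its summands listed, and for a reduction. By Proposition 24, one of the searches succeeds. If a solution is found, accept. If a reduction is found, run the procedure on the systems given by Lemma 23, and accept if and only if one of them is accepted. The recursion is finitely branching and the rank decreases, so it terminates by König's lemma. ∎

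*Proof of Theorem 10.* The translation into sums of neighborhood vectors, and the removal of parallel edges by copying, follow the treatment of $\mathsf{GP}^2$ in [6].

**Multigraphs.** Fix a sentence $\Phi$. A *type* assigns truth values to the colors and inequalities occurring in $\Phi$, with free variables renamed to $x$. We try each nonempty set $T$ of types whose members agree on the global inequalities and make $\Phi$ true.

The *profile* of a node has entries $(\mathrm{out},\eta,\tau')$ and $(\mathrm{in},\eta,\tau')$ for labels $\eta$ and types $\tau'\in T$. These count the edges labelled $\eta$ from the node to nodes of type $\tau'$, and from such nodes to it. Suppose the node has type $\tau$, and evaluate subformulas as the types prescribe. Then each local term is a sum of profile entries. Let $P_\tau$ be the $K$-polyhedron of nonnegative profiles on which each local inequality has the truth value given by $\tau$.

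Form a star system with unknowns $(m_\tau,x_\tau)_{\tau\in T}$ and blocks requiring $(m_\tau,x_\tau)\in P_\tau^*$. Its polyhedron $G$ says that:

- $m_\tau\ge1$ for all $\tau\in T$;
- $x_\tau(\mathrm{out},\eta,\tau')=x_{\tau'}(\mathrm{in},\eta,\tau)$ for all $\tau,\eta,\tau'$;
- each global inequality has its prescribed truth value when there are $m_\tau$ nodes of type $\tau$.

A model realizing exactly the types in $T$ gives a solution, by summing profiles. Conversely, given a solution, create one node for each summand, with half-edges as specified by its profile. The equations allow us to pair outgoing with incoming half-edges, respecting labels and types. By induction on subformulas, every node of the resulting multigraph has its intended type. So Theorem 13 decides satisfiability over multigraphs.

**Homogeneous sentences.** It suffices to turn a multigraph model of a homogeneous sentence into a structure. Let the multigraph have node set $V$ and edges $e_1,\dots,e_k$. Take the node set $V\times\mathbb Z_{2k+1}$, with colors inherited from $V$. For each edge $e_j$ from $u$ to $v$ and each $t$, add an edge from $(u,t)$ to $(v,t+j)$ with the same label.

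The residues $0,\pm1,\dots,\pm k$ are distinct, so there are no loops and at most one edge between any two nodes. The ends at $(u,t)$ correspond bijectively to the ends at $u$, preserving labels and the first coordinate of the node pointed to. By induction on subformulas, $(u,t)$ satisfies the same subformulas as $u$. Indeed, local counts are unchanged, and global counts are multiplied by $2k+1$, which does not affect an inequality with $\delta=0$.

**Outgoing-only sentences.** This case is proved in Appendix B. ∎

## 6 Discussion

Among logics with local linear threshold quantifiers, the logic of [5] cannot be enlarged without losing decidability. Theorem 10 also locates the obstruction. With algebraic coefficients one can still decide whether a sentence has a multigraph model. What cannot be decided is whether it has one without loops and parallel edges. In the rational case, this is the step carried out in [5] with kernels and villages.

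We give no complexity bounds for Theorem 10. We have not treated sentences over structures whose irrational coefficients occur only in global inequalities, beyond the cases that theorem covers. The proof of Theorem 6 uses the identity $2\alpha=1/\alpha$, and we do not know whether the theorem holds for a cubic threshold such as $2^{-1/3}$.

Finally, Corollary 7 relies on acceptance at output exactly $1/2$, and says nothing about verification with a margin. Theorem 10 concerns the logic only: with irrational weights, a truncated ReLU feature can take infinitely many values, so the translation from GNNs to formulas in [4] no longer applies.

## A Proofs of Lemmas 18–20: integer points in convex sets

All three statements are immediate for $d=0$, so assume $d\ge1$.

*Proof of Lemma 18.* **(1) implies (2).** If $X$ has empty interior, its integer points span a proper rational affine subspace, so they lie on a lattice hyperplane. If a nonzero integer form is bounded on $X$, it takes finitely many values on $X\cap\mathbb Z^d$. In both cases $X$ is thin.

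**(3) implies (1).** For integer $R$, an $R$-box has $(2R+1)^d$ integer points, and a hyperplane contains at most $(2R+1)^{d-1}$ of them.

**(2) implies (3).** We use two standard facts.

- *Kronecker's theorem.* If no nonzero integer form vanishes on a linear subspace $W\subseteq\mathbb R^d$, then $\mathbb Z^d+W$ is dense in $\mathbb R^d$.
- For linearly independent $a_1,\dots,a_d\in\mathbb Z^d$, some basis of $\mathbb Z^d$ lies in $\sum_i[0,1]\,a_i$ [8, Chapter I].

Replace $X$ by its interior, which still satisfies (2). The set $D=X-X$ is open, convex and symmetric. Let $W=\{w:\mathbb Rw\subseteq D\}$. This is a linear subspace with $D+W=D$. The set $D\cap W^\perp$ is bounded, since otherwise it would contain a ray from $0$ and, by symmetry, a line. So a form vanishing on $W$ is bounded on $D$, and hence on $X$. By (2) and Kronecker's theorem, $\mathbb Z^d+W$ is dense.

Let $\varepsilon>0$ and $U=\varepsilon D$. Every translate of $U/3$ is open and invariant under $W$, so it contains an integer point. Given $v\in\mathbb Z^d$, choose $k$ with $v/k\in U/3$. Choose integer points $v_j\in jv/k+U/3$, with $v_0=0$ and $v_k=v$. Consecutive differences lie in $U$, so $U\cap\mathbb Z^d$ generates $\mathbb Z^d$. By the second fact, $dU$ contains a basis $b_1,\dots,b_d$ of $\mathbb Z^d$.

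Since $b_j/(d\varepsilon)\in X-X$, the set $X$ contains a segment $x_j+[-1,1]\,b_j/(2d\varepsilon)$ for each $j$. Averaging these segments gives
$$\bar x+\sum_j[-1,1]\,\frac{b_j}{2d^2\varepsilon}\ \subseteq\ X,\qquad\text{where }\bar x=\frac1d\sum_jx_j.$$
Choose $\varepsilon$ with $1/(2d^2\varepsilon)\ge R+1$. Rounding the coordinates of $\bar x$ in the basis $(b_j)$ gives the center of an $R$-box in $X$. ∎

*Proof of Lemma 19.* We use recursion on $d$. Let $P$ be the polyhedron, and reject if it is empty.

If $P$ has empty interior, linear programming finds an equation $\lambda\cdot s=\delta$ over $K$, with $\lambda\ne0$, that holds on $P$. Expand $\delta$ and the entries of $\lambda$ in a $\mathbb Q$-basis of their span. A coordinate in which $\lambda$ is nonzero gives a nontrivial rational equation satisfied by all integer points of $P$. Either it has no integer solutions and we reject, or it defines a lattice hyperplane, on which we recurse.

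If $P$ has nonempty interior, search in parallel for an integer point and for a nonzero integer form bounded on $P$. By Lemma 18 one search succeeds. In the second case, recurse on the finitely many lattice hyperplanes on which the form is constant and which meet $P$. ∎

*Proof of Lemma 20.* We first prove a claim by induction on $d$. Let $P\subseteq\mathbb R^d$ be a $K$-polyhedron, and let $h$ be a real affine function that is nonnegative on $P\cap\mathbb Z^d$. Then $P\cap\mathbb Z^d$ is covered by finitely many $K$-polyhedra on which $h$ is everywhere nonnegative.

If $P$ is thin, apply the induction hypothesis on each covering hyperplane, through its parametrization. Otherwise $P$ has nonempty interior. Let $X=\{s\in P:h(s)<0\}$. If $X$ is empty, then $P$ itself is the cover.

If $X$ is nonempty, it is convex, has nonempty interior and contains no integer point. By Lemma 18 there are integers $a,b$ and a nonzero integer vector $w$, with coprime entries, such that $a<w\cdot s<b$ on $X$. So $h\ge0$ on $P\cap\{w\cdot s\le a\}$ and on $P\cap\{w\cdot s\ge b\}$. The induction hypothesis handles the finitely many lattice hyperplanes in between. This proves the claim.

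Now let $y$ be a cut of $P$, and apply the claim to $h(s)=y\cdot(1,s)$. By the Minkowski–Weyl theorem over $K$, the closure of each nonempty piece of the cover is the convex hull of finitely many points $v\in K^d$, plus the cone generated by finitely many vectors $r\in K^d$. Collect all the vectors $(1,v)$ and $(0,r)$ in a finite set $S$.

Then $y$ belongs to the cone $\{y':y'\cdot x\ge0\text{ for all }x\in S\}$, and every member of this cone is a cut of $P$. By the Minkowski–Weyl theorem again, the cone is generated by finitely many vectors over $K$. ∎

## B Outgoing-only aggregation

We prove part 3 of Theorem 10. The argument is the one given in the appendix of [5], with Lemma 19 in place of ordinary integer programming.

Choose a set $T$ of types as in Section 5.4. Introduce integer unknowns $m_\tau\ge1$ and $x(\tau,\eta,\tau')\ge0$, where $\tau,\tau'\in T$ and $\eta$ is a nonempty set of atoms $R(x,y)$. The first counts the nodes of type $\tau$. The second counts the nodes of type $\tau'$ to which one node of type $\tau$ is linked by exactly the outgoing atoms $\eta$. Require
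$$\sum_\eta x(\tau,\eta,\tau')\le m_{\tau'}\quad(\tau\ne\tau'),\qquad\qquad\sum_\eta x(\tau,\eta,\tau)\le m_\tau-1.$$
At each type $\tau$, every local or global term is a sum of these unknowns. Require each inequality, mixed or not, to have the truth value prescribed by $\tau$. These conditions define a $K$-polyhedron.

A model realizing exactly $T$ gives an integer point, by reading the values $x(\tau,\cdot,\cdot)$ from one node of each type. Conversely, given an integer point, create $m_\tau$ nodes of type $\tau$, and let each node choose its successors among the other nodes in the prescribed numbers. The displayed bounds make this possible. The choices do not interfere, because different nodes determine different ordered pairs. By induction on subformulas, every node has its intended type. Lemma 19 therefore decides satisfiability. ∎
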